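# Beyond Exposure Matching: A Statistical Separation Between Feedback and Open-Loop Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed coefficient with the same cumulative exposure often reproduces the gains of adaptive weight decay. We ask whether adaptation can do anything that tuning cannot, and show that it can. We construct regression problems with $n$ samples and squared loss on which the following holds, with probability at least 0.99, for bias-free networks of any fixed depth $L\ge3$ and any widths. With ReLU or linear activations, every local minimizer of the fixed-decay objective has excess risk $\Omega(n^{-2/3}/\log^2n)$, for every choice of layerwise coefficients. For linear networks under gradient flow, every preset schedule shared by the layers has risk of at least this order at arbitrarily late times, from almost every initialization. A coefficient proportional to the current gradient norm instead gives limiting risk $O(1/n)$. It does so from an open set of initializations in linear networks, and from a small constant initialization in ReLU networks. Feedback holds the network at a saddle of the exposure-matched objective. In linear networks, replaying the successful run's own coefficients fails from almost every initialization, and controllers driven by deviations from a moving mean cannot make the saddle asymptotically stable. The results concern long-time behavior and do not rule out early stopping.

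## 1 Introduction

An adaptive decay rule changes both how much shrinkage a network receives and when it receives it. Anonymous (2026) examine this distinction for Equilibrium-Driven Weight Decay (EqWD), which raises the coefficient when the gradient-to-weight ratio departs from its moving mean. Their control is a fixed coefficient with the same *exposure*, the learning-rate-weighted sum of the coefficients. Against this control, an ImageNet gain of 1.049 points shrinks to 0.255, and the authors leave the role of timing open. The underlying question applies to all such rules: can a coefficient that reacts to the run produce a better predictor than every coefficient chosen in advance?

We call a coefficient sequence chosen in advance a *schedule*, or an *open-loop* rule. Schedules add little at convergence. Under gradient flow on a smooth loss, their nonzero limits are second-order critical points of the exposure-matched fixed-decay objective, from almost every initialization. Any real advantage at a limit must therefore come from holding the network at a point that fixed decay makes unstable. For a convex loss, no such point exists.

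Depth creates these points. Multiplying the output of an $L$-layer homogeneous network by $t$ multiplies its penalty by only $t^{2/L}$, which is strictly concave for $L\ge3$. A strongly regularized predictor can then sit on a ridge of the objective. A slightly smaller network collapses, and a slightly larger one goes on to fit noise. We exhibit learning problems on which every accurate critical point is of this kind, and we show that a simple feedback rule converges to an accurate one.

Our contributions are:

1. **A separation in test error.** On an explicit family of problems, feedback attains risk $O(1/n)$, while every local minimizer of every fixed-decay objective has risk $\Omega(n^{-2/3}/\log^2n)$. The lower bound covers bias-free ReLU networks of all widths and all depths $L\ge3$ (§6).
2. **A lower bound for all schedules.** On any dataset, no schedule shared by the layers keeps a deep linear network nonzero and strongly regularized under gradient flow, except from a null set of initializations. Neither the schedule nor the trajectory is assumed to converge (§5).
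3. **An obstruction for moving references.** In linear networks, no continuous modulation by the ratio's deviation from its moving mean makes these predictors asymptotically stable under gradient descent. This includes EqWD (§5).

## 2 Background

We consider bias-free networks
$$f_w(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(u)=\max(u,\alpha u),\quad\alpha\in[0,1],$$
with scalar output and arbitrary finite widths. The case $\alpha=0$ is ReLU, and $\alpha=1$ is linear. Norms of weights are Frobenius norms, and $w=(W_1,\dots,W_L)$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. The loss is $\ell(w)=\frac12\|y-f_w\|_n^2$, and training follows
$$\dot w=-\nabla\ell(w)-\lambda(t)\,w,\qquad E(t)=\int_0^t\lambda(\tau)\,d\tau. \tag{1}$$
Here $E$ is the exposure. A positive learning-rate schedule with infinite integral reduces to (1) by a change of time.

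A *schedule* is any locally integrable $\lambda(t)\ge0$ that does not depend on the initialization. It may depend on the training sample and on the data distribution. Fixed layerwise coefficients correspond to the objective
$$J(w)=\ell(w)+\tfrac12\sum_l\lambda_l\|W_l\|^2.$$
We write $J_\lambda$ when all coefficients equal $\lambda$.

For a linear network, $f_w(x)=\langle\beta,x\rangle$ with $\beta=\beta(w)=(W_L\cdots W_1)^\top$. Set
$$A=\frac1n\sum_ix_ix_i^\top,\qquad b=\frac1n\sum_iy_ix_i,\qquad c=b-A\beta.$$
At a nonzero critical point of $J_\lambda$ with $\lambda>0$, the predictor is a ridge estimator (Appendix A.1):
$$\beta=\beta_\mu:=(A+\mu I)^{-1}b,\qquad\lambda=\mu\|\beta_\mu\|^{2-2/L}. \tag{2}$$
For large $\mu$, Equation (2) gives $\lambda\asymp\mu^{2/L-1}$. When $L\ge3$, stronger shrinkage therefore requires a *smaller* coefficient. Our results concern this backward-bending part of the ridge path.

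## 3 Related Work

**Adaptive and scheduled decay.** Gradient norms drive the rules of Xie et al. (2023) and Ghiasi et al. (2023). Other methods regulate weight norms directly (Loshchilov, 2023; Franke et al., 2024; Wen et al., 2026). Ferbach et al. (2026) and Apte (2026) propose time-dependent coefficients. We know of no earlier statistical separation between a feedback rule and all schedules.

**Penalties and constraints.** Decoupled decay (Loshchilov & Hutter, 2019) combined with normalized updates is a Frank–Wolfe method for a norm constraint (Xie & Li, 2024). Our feedback rule is a time change of that method, and we do not claim it as new. Zhang & Wang (2023) obtain near-minimax rates for parallel networks with a tuned penalty. Parkinson et al. (2024) compare depths using the whole loss–norm Pareto frontier. We fix the architecture and show that the accurate part of the frontier can contain no local minimizer of any penalized objective.

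**Landscapes with weight decay.** Ziyin et al. (2022) solve for the global minima of deep linear networks and show that zero is a local minimum when $L\ge3$. Kamber & Parhi (2026) and the preprint arXiv:2612.44264 give thresholds for collapse to zero. Our lower bounds rest on the same concavity in scale, but they bound test error at every local minimizer and along nonautonomous trajectories.

**Dynamics and control.** We use the balancedness invariant (Arora et al., 2018; Du et al., 2018) and the normalized correlation that governs small homogeneous networks (Kumar & Haupt, 2024). Proposition 2 adapts the saddle-avoidance arguments of Lee et al. (2016) and Panageas & Piliouras (2017). Theorem 2 is a nonsmooth instance of the odd-number limitation for delayed feedback and washout filters (Ushio, 1996; Hassouneh et al., 2004).

## 4 Level-Driven Weight Decay

Fix a radius $R>0$ and use one coefficient for all layers:
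$$\lambda(t)=\frac{\|\nabla\ell(w(t))\|}{R}. \tag{3}$$
On the sphere $\|w\|=R$, this coefficient equals the gradient-to-weight ratio. It responds to the *level* of the signal and subtracts no moving reference. The loss-driven part of (1) is unchanged.

**Proposition 1** (Feedback reaches the ridge path). *Consider a linear network, and let $P=(R^2/L)^{L/2}$. Suppose that no least-squares solution has norm at most $P$, and let $\mu>0$ satisfy $\|\beta_\mu\|=P$. If $\|w(0)\|\le R$ and $\ell(w(0))<\ell(0)$, then under (1) and (3),*
$$\beta(t)\to\beta_\mu,\qquad\lambda(t)\to\lambda_\infty:=\mu P^{2-2/L}.$$
*Every limit point of $w(t)$ is a critical point of $J_{\lambda_\infty}$.*

*Proof sketch.* The ball of radius $R$ is invariant, and the loss does not increase inside it. Limit points are therefore critical for the constrained problem, and Equation (2) identifies them. Appendix A contains complete proofs of all statements.

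Because $\lambda(t)$ converges, the exposure-matched control for this run is the constant $\lambda_\infty$. The two methods share the critical point. They can differ in whether it is stable.

## 5 Theoretical Analysis

The first result holds for any smooth architecture. It shows that the possible limits of a schedule are governed by its average exposure.

**Proposition 2** (Limits of schedules). *Let $\ell$ be any $C^2$ function, and fix a schedule. For almost every initialization, if $w(t)\to w_*\ne0$, then $\bar\lambda=\lim E(t)/t$ exists and*
$$\nabla J_{\bar\lambda}(w_*)=0,\qquad\nabla^2J_{\bar\lambda}(w_*)\succeq0.$$

*Proof sketch.* Convergence of the norm forces the exposure over each unit interval to approach a constant. The time-one maps then converge to the fixed-decay map, whose strict saddles attract only null sets.

Proposition 2 leaves room for an oscillating schedule that keeps the network near a useful predictor without converging. The next theorem excludes this in deep linear networks.

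**Theorem 1** (No schedule maintains strong regularization). *For each $L\ge3$ there is $\delta_L>0$ with the following property. Take a linear network of depth $L$ and any widths, any dataset with $b\ne0$, and any schedule. For almost every initialization,*
$$\liminf_{t\to\infty}\|\beta(t)\|=0\qquad\text{or}\qquad\limsup_{t\to\infty}\|A\beta(t)\|\ge\delta_L\|b\|.$$

*Proof sketch.* A trajectory that violates both alternatives must receive infinite exposure. Its layers then balance, and its predictor aligns with $b$. In this region, the schedule cancels from the equation for the difference between the log-norms of two runs. A purely radial difference grows at least like $\exp((L-2)E(t)/2)$, up to a bounded factor. Each ray therefore contains at most one state whose trajectory can stay in the region.

If $\mu>\|A\|_{\rm op}/\delta_L$, then $\|A\beta_\mu\|<\delta_L\|b\|$. On every dataset with $b\neq0$, feedback thus reaches a whole half-line of the ridge path that no schedule can hold.

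Not all feedback suffices. Consider gradient descent with step size $\gamma>0$, layer gradients $g_t^l$, and a controller that observes deviations from a moving mean:
$$\begin{aligned}r_t^l&=\frac{\|g_t^l\|}{\|W_{l,t}\|+\varepsilon},& m_t&=\eta m_{t-1}+(1-\eta)r_t,\\ \lambda_t^l&=\lambda_0+\varphi_l(r_t-m_t),& W_{l,t+1}&=(1-\gamma\lambda_t^l)W_{l,t}-\gamma g_t^l.\end{aligned} \tag{4}$$
Here $\lambda_0,\varepsilon>0$ and $0\le\eta<1$. Each $\varphi_l:\mathbb R^L\to\mathbb R$ is continuous with $\varphi_l(0)=0$, and it may take either sign.

EqWD also tracks a residual scale, which it floors at $\sigma_{\min}>0$. Near a fixed point the floor is active. EqWD with gain $\kappa$ then coincides with (4) for $\varphi_l(e)=\lambda_0\kappa|e_l|/(\sigma_{\min}+\varepsilon)$.

**Theorem 2** (Moving references do not stabilize). *Consider a linear network with $L\ge3$. Let $w_*\ne0$ be a critical point of $J_{\lambda_0}$ whose predictor $f$ satisfies*
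$$\|f\|_n^2<(1-2/L)\,\langle y-f,f\rangle_n. \tag{5}$$
*The set of fixed points of (4) with the same $\beta$ as $w_*$ is not asymptotically stable. The same holds for EqWD applied to full-batch gradient descent, for every gain, step size and choice of memories.*

*Proof sketch.* On an invariant subspace, $w_*$ is a nondegenerate saddle with exactly one unstable direction. Changing the gain does not move the fixed points, so their topological index stays equal to $-1$. Asymptotic stability requires index $+1$.

## 6 Statistical Separation

### 6.1 Setup

The input has one weak informative feature and one irrelevant categorical feature with $n$ values. Fix arbitrary $z_1,\dots,z_n\in[1,2]$, and let
$$a=n^{-1/6},\qquad n^{-2/5}\le s\le\frac{n^{-1/3}}{\log n}.$$
To draw an example, choose $j$ uniformly from $\{1,\dots,n\}$. The input is $x^{(j)}=(az_j,e_j)\in\mathbb R^{1+n}$, where $e_j$ is the $j$th standard basis vector. The label $y\in\{-1,1\}$ has mean $sz_j$. The training sample consists of $n$ independent examples.

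The regression function is linear in the first coordinate. The excess test risk is
$$\mathrm{Risk}(w)=\frac1n\sum_{j=1}^n\big(f_w(x^{(j)})-sz_j\big)^2.$$
The zero predictor has risk between $s^2$ and $4s^2$.

### 6.2 Fixed and Scheduled Controls

**Theorem 3** (Separation). *There is an absolute constant $C$ such that, for each $L\ge3$ and $n\ge n_0(L)$, the following hold with probability at least $0.99$ over the sample, simultaneously for all widths.*

*(a) **Feedback.** Under (3) with $R=\sqrt L$, the coefficient converges and $\lim_t\mathrm{Risk}(w(t))\le C/n$. For linear networks, this holds whenever $\|w(0)\|\le R$ and $\ell(w(0))<\ell(0)$. For every $\alpha\in[0,1]$, it holds when all weights start at the same sufficiently small positive value.*

*(b) **Fixed decay.** For every $\alpha\in[0,1]$ and all $\lambda_1,\dots,\lambda_L\ge0$, every local minimizer of $J$ has risk greater than $s^2/100$.*

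*(c) **Schedules.** For linear networks and every schedule, almost every initialization gives $\limsup_t\mathrm{Risk}(w(t))\ge s^2/100$.*

*(d) **Moving references.** For linear networks, Theorem 2 applies to every critical point of $J_{\lambda_0}$ with risk at most $s^2/100$, for every $\lambda_0>0$.*

The largest allowed $s$ gives the rates in the abstract, a gap of order $n^{1/3}/\log^2n$. The feedback rule does not use $s$. The coefficients in (b)–(d) may be chosen with knowledge of both $s$ and the sample.

*Proof sketch.* For (b), rescaling the network shows that a local minimizer satisfies $\langle y-f,f\rangle_n\le3\|f\|_n^2$. Stationarity in the categorical weights forces an accurate network to correlate with the label noise much more than this. For (c), every accurate predictor lies in the region excluded by Theorem 1. Part (a) follows from Proposition 1 and a direct estimate of the ridge solution.

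### 6.3 Exposure Matching at Every Time

The strictest exposure control reuses the adaptive run's entire coefficient sequence. Even this control fails.

**Corollary 1** (Replay). *On the event of Theorem 3, take a feedback run from part (a) with a linear network, and record $\lambda(t)$. Train again on the same sample with the recorded coefficients. For almost every new initialization, the second run has $\limsup_t\mathrm{Risk}\ge s^2/100$.*

*Proof.* The recorded function is a schedule, so part (c) applies. □

The new initialization can be arbitrarily close to the original one. Feedback would succeed from any new initialization satisfying the conditions in part (a). The benefit is thus a property of the closed loop, and no statistic of the coefficient sequence captures it.

## 7 Discussion

The depth condition is necessary. For a linear network with $L=2$, minimizing the penalty over factorizations gives the convex function $\lambda\|\beta\|$. Every ridge solution is then a global minimizer for some fixed coefficient.

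The results also distinguish decoupled decay from an $L_2$ penalty. Up to a change of time, Rule (3) is normalized gradient flow with decoupled decay, $\dot w=-\nabla\ell/\|\nabla\ell\|-w/R$. Placing the penalty inside the normalization gives a time change of fixed decay instead. On the problems of §6, no tuning of that penalty recovers the risk of decoupled decay at a local minimizer.

Several restrictions matter:

- The separation uses squared loss, exact gradients, and networks without biases or normalization. The distribution is constructed for each $n$, and we have not optimized $n_0(L)$.
- For ReLU networks, the lower bound covers local minimizers. We do not prove the schedule bound for them.
- The schedule bound assumes one coefficient shared by all layers. It permits a run to pass through accurate predictors, so it says nothing against early stopping.
- Theorem 2 concerns fixed points. It does not address modulation sustained by oscillation or minibatch noise.

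The results are therefore compatible with the small margins observed for EqWD. They identify a benefit that adaptation can provide, and a design choice that forgoes it at equilibrium.

## 8 Conclusion

Feedback on the decay coefficient can hold a deep network at an accurate saddle of the penalized objective. On the problems constructed here, this gives a polynomial gain in test error over every local minimizer of fixed decay. In linear networks, the gain persists at late times against every shared schedule, including an exact replay of the adaptive run.

## References

Anonymous. EqWD: Bounded weight decay from standardized ratio deviations. Submitted to *ICLR*, 2026.

A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

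D. Ferbach, C. Paquette, G. Gidel, K. Everett, and E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298, 2026.

J. K. H. Franke, M. Hefenbrock, G. Koehler, and F. Hutter. Improving deep learning optimization through constrained parameter regularization. *NeurIPS*, 2024.

A. Ghiasi, A. Shafahi, and R. Ardekani. Improving robustness with adaptive weight decay. *NeurIPS*, 2023.

*Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks.* arXiv:2612.44264.

M. A. Hassouneh, H.-C. Lee, and E. H. Abed. Washout filters in feedback control: Benefits, limitations and extensions. *American Control Conference*, 2004.

A. Kamber and R. Parhi. On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness. arXiv:2603.27072, 2026.

M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis.* Springer, 1984.

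A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. Preprint, 2024.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

I. Loshchilov. Weight norm control. arXiv:2311.11446, 2023.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*, 2017.

S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.

T. Ushio. Limitation of delayed feedback control in nonlinear discrete-time systems. *IEEE Transactions on Circuits and Systems I*, 43, 1996.

K. Wen, X. Dang, K. Lyu, T. Ma, and P. Liang. Fantastic pretraining optimizers and where to find them II: Hyperball optimization. arXiv:2606.16899, 2026.

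S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

Z. Xie, Z. Xu, J. Zhang, I. Sato, and M. Sugiyama. On the overlooked pitfalls of weight decay and how to mitigate them: A gradient-norm perspective. *NeurIPS*, 2023.

K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: Are weight-decayed DNNs locally adaptive? *ICLR*, 2023.

L. Ziyin, B. Li, and X. Meng. Exact solutions of a deep linear network. *NeurIPS*, 2022.

## A Proofs

Write $g=\nabla\ell(w)$. Derivatives along a scheduled trajectory are understood almost everywhere in time. For smooth $\ell$, the flow map of a schedule between two finite times is a $C^1$ diffeomorphism onto its image. Preimages of null sets under this map are null.

### A.1 Structure of linear networks

Define $\zeta_l=(W_L\cdots W_{l+1})^\top$ and $B_l=W_l\cdots W_1$, with $\zeta_L=1$ and $B_0=I$. Then
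$$-\nabla_{W_l}\ell=\zeta_l(B_{l-1}c)^\top,\qquad-\langle g,w\rangle=L\langle c,\beta\rangle,\qquad\|\beta\|\le(\|w\|^2/L)^{L/2}. \tag{6}$$
Let $D_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$. Differentiating along (1) and using (6), the gradient terms cancel:
$$\dot D_l=-2\lambda D_l. \tag{7}$$
We call $w$ *balanced* if all $D_l$ vanish.

**Lemma 1** (Chains). *A nonzero balanced $w$ has the form $W_l=\omega u_lu_{l-1}^\top$, where $\omega>0$, the $u_l$ are unit vectors, and $u_L=1$. In particular, $\beta=\omega^Lu_0$. Every nonzero critical point of $J_\lambda$ with $\lambda>0$ is balanced and satisfies (2).*

*Proof.* Taking traces shows that all layers have the same norm $\omega$. The last layer is a row $\omega u_{L-1}^\top$. Hence $W_{L-1}W_{L-1}^\top=\omega^2u_{L-1}u_{L-1}^\top$, so $W_{L-1}=\omega u_{L-1}u_{L-2}^\top$. Continue downward.

A critical point is a constant solution of (1), so (7) gives $D_l=0$. Its first-layer equation $\lambda W_1=\zeta_1c^\top$ gives $c=\lambda\omega^{2-2L}\beta$, which is (2). □

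### A.2 Convergence of the feedback rule

*Proof of Proposition 1.* Under (3),
$$\frac{d}{dt}\frac{\|w\|^2}2\le\|g\|\|w\|\Big(1-\frac{\|w\|}R\Big),\qquad\dot\ell=-\|g\|\Big(\|g\|+\frac{\langle g,w\rangle}R\Big).$$
The first inequality makes the ball $\|w\|\le R$ invariant. Inside it, $\dot\ell\le0$, with equality only if $g=0$ or $w=-Rg/\|g\|$. By LaSalle's principle, every limit point satisfies one of these two conditions.

A limit point has $\ell<\ell(0)$, so $\beta\ne0$ and $\zeta_1\ne0$. It has $\|\beta\|\le P$, so $c\ne0$ by assumption. Equation (6) then gives $g\ne0$. The point is therefore critical for $J_\lambda$ with $\lambda=\|g\|/R>0$, and it has norm $R$.

Lemma 1 shows that $\beta$ is a ridge solution of norm $P$. Since $\|\beta_\mu\|$ is strictly decreasing in $\mu$, all limit points have the same $\beta$ and the same $\lambda$, given by (2). □

### A.3 Limits of schedules

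*Proof of Proposition 2.* Suppose that some trajectory converges to $w_*\ne0$. Its direction $\theta=w/\|w\|$ satisfies $\dot\theta=-(I-\theta\theta^\top)g/\|w\|$. Both $\theta$ and $\dot\theta$ converge, so the latter limit is zero. Thus $\nabla\ell(w_*)=-\bar\lambda w_*$ for some $\bar\lambda$. Integrating
$$\frac d{dt}\log\|w\|=-\frac{\langle g,w\rangle}{\|w\|^2}-\lambda$$
shows that $E(t+\tau)-E(t)\to\bar\lambda\tau$, uniformly for $\tau\in[0,1]$. In particular, $\bar\lambda=\lim E(t)/t$ depends only on the schedule.

Let $F_k$ be the flow map from time $k$ to time $k+1$. Put $\Delta=E(k+\tau)-E(k)$ and $z=e^\Delta w$. Then $\dot z=-e^\Delta\nabla\ell(e^{-\Delta}z)$. As $k\to\infty$, this vector field and its $z$-derivative converge uniformly on compact sets. Near any critical point of $J_{\bar\lambda}$, the maps $F_k$ therefore converge in $C^1$ to the time-one map for constant decay $\bar\lambda$.

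Consider a critical point whose Hessian $H$ has a negative eigenvalue. The limiting map has derivative $G=e^{-H}$ there. Let $V$ be the sum of the eigenspaces of $G$ with eigenvalue above one, and choose $\epsilon>0$ so that these eigenvalues are at least $1+5\epsilon$. On a small open ball around the point, $\|DF_k-G\|_{\rm op}\le\epsilon$ for all large $k$.

Suppose that two states in the ball differ by $p+q$, with $p\in V$, $q\perp V$ and $\|q\|\le\|p\|$. Their images differ by $p'+q'$, where
$$\|p'\|\ge(1+3\epsilon)\|p\|,\qquad\|q'\|\le(1+2\epsilon)\|p\|.$$
If $p\ne0$, the two orbits cannot both remain in the ball. For each large $k$, the states whose orbits remain there from time $k$ onward thus meet each translate of $V$ at most once. They form a null set.

Countably many such balls cover all critical points with a negative Hessian eigenvalue. Pulling the null sets back to time zero and taking their union proves the claim. □

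### A.4 Radial instability

In this subsection and the next, the network is linear and $k=L-2\ge1$. Constants in $O(\cdot)$ and $C$ depend only on $L$. For a vector $c$, define
$$\Phi_c(w)=\frac{\langle c,\beta(w)\rangle}{\|w\|^L}.$$
Since $\beta$ is multilinear, the derivatives of $\Phi_c$ up to order three are $O(\|c\|)$ on $\|w\|\ge1/2$.

By (6) and Lemma 1, the maximum of $\Phi_b$ is $\nu\|b\|$, where $\nu=L^{-L/2}$. Chains with $u_0=b/\|b\|$ attain it. Let $\Theta$ be the set of maximizers of unit norm. On $\Theta$ we have $\nabla\Phi_b=0$ and $\nabla^2\Phi_b\preceq0$.

Write $w=e^\rho\theta$ with $\|\theta\|=1$. Equation (1) becomes
$$\dot\rho=Le^{k\rho}\Phi_c(\theta)-\lambda,\qquad\dot\theta=e^{k\rho}\nabla\Phi_c(\theta), \tag{8}$$
where $c=b-A\beta(w)$ is held fixed when taking the gradient. Define
$$\mathcal U=\{w\ne0:\ \|A\beta(w)\|\le\delta\|b\|,\ \operatorname{dist}(\theta,\Theta)\le4\delta\}.$$
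On $\mathcal U$,
$$\Phi_c(\theta)=(\nu+O(\delta))\|b\|,\qquad\|\nabla\Phi_c(\theta)\|=O(\delta)\|b\|. \tag{9}$$

**Lemma 2** (Exposure amplifies radial errors). *Let $\delta>0$ be sufficiently small in terms of $L$. Let $w$ and $\tilde w$ solve (1) with the same schedule and stay in $\mathcal U$ on $[T,t]$. Put $\xi=\tilde\rho-\rho$. If $\tilde\theta(T)=\theta(T)$ and $\xi(T)>0$, then*
$$\xi(t)\ge\xi(T)\exp\Big(\frac k2\big[E(t)-E(T)+\rho(t)-\rho(T)\big]\Big).$$

*Proof.* Put $\chi=\|\tilde\theta-\theta\|$ and $\Gamma=\dot\rho+\lambda$. By (8) and (9), $\Gamma=Le^{k\rho}(\nu+O(\delta))\|b\|>0$. The schedule cancels in
$$\dot\xi=Le^{k\rho}\big[(e^{k\xi}-1)\Phi_{\tilde c}(\tilde\theta)+\Phi_{\tilde c}(\tilde\theta)-\Phi_c(\theta)\big]. \tag{10}$$
We first show that
$$|\Phi_{\tilde c}(\tilde\theta)-\Phi_c(\theta)|\le C\sqrt\delta\,\|b\|\,\xi \tag{11}$$
in each of two regimes: $\xi\ge\sqrt\delta$, or $\chi\le\xi\le\sqrt\delta$. In the first regime, (11) follows from (9).

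In the second regime, the segment from $\theta$ to $\tilde\theta$ lies within $5\sqrt\delta$ of a single point of $\Theta$. Hence $|\Phi_b(\tilde\theta)-\Phi_b(\theta)|\le C\sqrt\delta\|b\|\chi$. Write $\beta=\beta(w)$, $\tilde\beta=\beta(\tilde w)$ and $\Delta=\beta(\tilde\theta)-\beta(\theta)$, so that $\|\Delta\|\le C\chi$. The remaining part of the difference is, up to sign,
$$\langle A\tilde\beta,\beta(\tilde\theta)\rangle-\langle A\beta,\beta(\theta)\rangle=(1-e^{-L\xi})\langle A\tilde\beta,\beta(\tilde\theta)\rangle+\langle e^{-L\xi}A\tilde\beta+A\beta,\Delta\rangle.$$
This is $O(\delta)\|b\|(\xi+\chi)$, which proves (11).

Equations (9)–(11) and $e^{k\xi}-1\ge k\xi$ now give, in both regimes and for small $\delta$,
$$\dot\xi\ge\frac k2\,\Gamma\,\xi. \tag{12}$$

It remains to keep $\chi\le\xi$ while $\xi\le\sqrt\delta$. In the second regime, (8) gives
$$e^{-k\rho}\frac d{dt}\frac{\chi^2}2=\Big\langle\tilde\theta-\theta,\ (e^{k\xi}-1)\nabla\Phi_{\tilde c}(\tilde\theta)+\big[\nabla\Phi_{\tilde c}(\tilde\theta)-\nabla\Phi_{\tilde c}(\theta)\big]+\nabla\Phi_{\tilde c-c}(\theta)\Big\rangle.$$
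By (9), the first term contributes $O(\delta)\|b\|\xi\chi$. The second contributes at most $C\sqrt\delta\|b\|\chi^2$, because $\nabla^2\Phi_{\tilde c}\preceq C\sqrt\delta\|b\|I$ along the segment.

For the third term, use $\|\tilde c-c\|\le2\delta\|b\|$ and Taylor's theorem. Its contribution is $\langle\tilde c-c,\Delta\rangle+O(\delta)\|b\|\chi^2$. Since $\tilde\beta-\beta=e^{L\tilde\rho}\Delta+(e^{L\xi}-1)\beta$ and $A\succeq0$,
$$\langle\tilde c-c,\Delta\rangle=-e^{L\tilde\rho}\Delta^\top A\Delta-(e^{L\xi}-1)\langle A\beta,\Delta\rangle\le C\delta\|b\|\xi\chi.$$
Only the sign of $A$ enters the first term, so no bound on $\|A\|_{\rm op}$ is needed.

For small $\delta$, the three estimates give $\frac d{dt}(\chi^2/2)\le\frac k4\Gamma\xi^2$. By (12), $\xi^2-\chi^2$ increases throughout the second regime. It is positive at time $T$, so the pair can leave this regime only by entering the first. There $\xi$ continues to increase. Thus (12) holds on all of $[T,t]$, and integration proves the lemma. □

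### A.5 The lower bound for schedules

*Proof of Theorem 1.* Choose $\delta=\delta_L\le1/4$ as in Lemma 2. Since $\langle c,\beta\rangle=\langle y-f,f\rangle_n\le\|y\|_n^2/4$, Equation (6) gives
$$\|w(t)\|^2\le\|w(0)\|^2+\tfrac L2\|y\|_n^2\,t,\qquad\dot\ell\le-\|g\|^2+\tfrac L4\|y\|_n^2\,\lambda. \tag{13}$$
In particular, all solutions are global. Consider a trajectory that violates both alternatives. For all large $t$, its predictor is bounded away from zero and satisfies $\|A\beta\|\le\delta\|b\|$.

**Step 1: The exposure diverges.** Otherwise, (13) gives $\int\|g\|^2dt<\infty$. However, for large $t$,
$$\|g\|\ge\|\zeta_1\|\|c\|\ge\frac{\|\beta\|\,\|b\|}{2\|W_1\|}.$$
By (13), $\|g\|^2$ is then at least a positive multiple of $1/(1+t)$, a contradiction.

**Step 2: The weights are bounded and asymptotically balanced.** Equation (7) gives $D_l\to0$. Let $\Pi$ be the orthogonal projection onto $\ker A$. Since $c$ lies in the span of the inputs, $\Pi c=0$. Thus $W_1(t)\Pi=e^{-E(t)}W_1(0)\Pi\to0$.

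Suppose that $\|w\|\to\infty$ along a sequence of times, and let $\theta$ be a limit point of the corresponding directions. Then $\theta$ is balanced, $\Pi\beta(\theta)=0$, and $A\beta(\theta)=0$. Hence $\beta(\theta)=0$, contradicting Lemma 1. So $\rho$ is bounded, and every limit point of $w(t)$ is a nonzero chain.

**Step 3: The predictor aligns with $b$.** By (6),
$$\dot\beta=M(w)c-L\lambda\beta,\qquad M(w)=\sum_l\|\zeta_l\|^2B_{l-1}^\top B_{l-1}.$$
Put $u=\beta/\|\beta\|$. At a chain, $M=\|\beta\|^{2-2/L}(I+(L-1)uu^\top)$. Step 2 therefore gives
$$\dot u=\|\beta\|^{1-2/L}(I-uu^\top)c+o(1),\qquad\frac d{dt}\log\|\beta\|=L\|\beta\|^{1-2/L}\langle c,u\rangle-L\lambda+o(1).$$
For $\phi=\langle u,b\rangle/\|b\|$, the first equation implies
$$\dot\phi\ge\|\beta\|^{1-2/L}\|b\|\sqrt{1-\phi^2}\,\big(\sqrt{1-\phi^2}-\delta\big)-o(1).$$
Let $\phi_0=\sqrt{1-4\delta^2}$. At late times, $\dot\phi$ is bounded below by a positive constant whenever $|\phi|\le\phi_0$. Thus either $\phi\ge\phi_0$ eventually, or $\phi<-\phi_0$ eventually.

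In the latter case, $\langle c,u\rangle\le-(\phi_0-\delta)\|b\|$. The second equation then forces $\beta\to0$, which is excluded. Hence $\|u-b/\|b\|\|\le3\delta$ eventually. Replacing $u_0$ by $b/\|b\|$ in a limiting chain shows that its direction lies within $3\delta$ of $\Theta$. The trajectory therefore eventually stays in $\mathcal U$.

**Step 4: Such trajectories are exceptional.** For positive integers $T$ and $K$, let $S_{T,K}$ be the set of states at time $T$ whose forward trajectories stay in $\mathcal U\cap\{|\rho|\le K\}$. This set is closed.

If it contained two points on one ray, Lemma 2 and $E(t)\to\infty$ would give $\xi\to\infty$. This contradicts $\xi\le2K$. Each ray therefore meets $S_{T,K}$ at most once, and $S_{T,K}$ is null by integration in polar coordinates.

Steps 1–3 place every trajectory under consideration in some $S_{T,K}$. Pulling these countably many null sets back to time zero completes the proof. □

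### A.6 Moving references

We use the following standard fact (Krasnosel'skii & Zabreiko, 1984). If $F$ is a continuous map on an open subset of a Euclidean space, then an asymptotically stable fixed point of $F$ has index $+1$. The index is the local degree of $I-F$.

*Proof of Theorem 2.* At a fixed point of (4), $m=r$, so the modulation vanishes and $w$ is critical for $J_{\lambda_0}$. This description does not depend on $\varphi$.

Write $w_*$ as a chain with unit vectors $u_l$, and consider the subspace
$$W_1=u_1v^\top,\qquad W_l=\omega_lu_lu_{l-1}^\top\quad(2\le l\le L).$$
It is invariant under (4) by (6). The fixed points with predictor $\beta(w_*)$ form a compact set. They meet this subspace in finitely many points, which differ by signs. If the set were asymptotically stable, $(w_*,r(w_*))$ would be asymptotically stable for the restricted map. We show that it is not.

Near $w_*$, use the coordinates $\beta$ and $\tau_l=\log\omega_l$, and put $S=\sum_l\tau_l$. Then
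$$J_{\lambda_0}=\tfrac12\|y-\langle\beta,\cdot\rangle\|_n^2+\frac{\lambda_0}2\Big(\|\beta\|^2e^{-2S}+\sum_le^{2\tau_l}\Big).$$
On the hyperplane of variations $(\beta',\tau')$ with $\beta'\perp\beta$, the Hessian form is
$$\beta'^\top A\beta'+\lambda_0e^{-2S}\|\beta'\|^2+2\lambda_0\|\beta\|^2e^{-2S}\Big(\sum_l\tau_l'\Big)^2+2\lambda_0\sum_le^{2\tau_l}\tau_l'^2.$$
This form is positive definite.

Let $\Lambda=\langle y-f,f\rangle_n$. Stationarity under rescaling of one layer gives $\lambda_0\|W_l\|^2=\Lambda$. Along the curve $t^{1/L}w_*$, the objective is therefore $\frac12\|y-tf\|_n^2+\frac L2\Lambda t^{2/L}$. Its second derivative at $t=1$ is
$$\|f\|_n^2-(1-2/L)\Lambda, \tag{14}$$
which is negative by (5). The restricted Hessian $H$ is thus nonsingular, with exactly one negative eigenvalue.

Now replace $\varphi$ by $\vartheta\varphi$ for $\vartheta\in[0,1]$. The fixed point remains isolated in a neighborhood independent of $\vartheta$, so its index is constant.

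At $\vartheta=0$, the map $F$ is differentiable at the fixed point, since each $W_l$ and each $g^l=-\lambda_0W_l$ is nonzero. The matrix $I-DF$ is block triangular, with diagonal blocks $\gamma H$ and $(1-\eta)I$. Its determinant is negative. The index is therefore $-1$, which excludes asymptotic stability.

For EqWD, the residual second moments vanish at a fixed point. If the fixed-point set were asymptotically stable, trajectories started nearby with zero second moments would keep them below $\sigma_{\min}^2$. These trajectories follow (4), so the corresponding set would be asymptotically stable for (4). □

### A.7 The statistical separation

*Proof of Theorem 3.* Let $N_j$ count the examples in category $j$, and let $Y_j$ be the sum of their labels. Call $j$ a *singleton* if $N_j=1$. Write $N=\max_jN_j$, and let $j_i$ be the category of example $i$. We work on the event that

- $N\le3\log n/\log\log n$;
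- there are at least $n/3$ singletons;
- $\frac1n\sum_jN_j^2\le3$;
- $\big|\frac1n\sum_i(y_i-sz_{j_i})z_{j_i}\big|\le40/\sqrt n$;
- $\sum_iy_i>0$.

The first three conditions hold with probability tending to one by standard occupancy estimates. The singleton fraction tends to $1/e$, and the empirical second moment tends to $2$. Chebyshev's inequality bounds the failure probability of the fourth condition by $1/400$. The fifth holds with probability tending to one because $s\sqrt n\to\infty$. For large $n$, the event has probability at least $0.99$.

Write $f_j=f_w(x^{(j)})$ and $\|f\|^2=\frac1n\sum_jf_j^2$. Call $w$ *accurate* if its risk is at most $s^2/100$. An accurate network satisfies
$$0.9s\le\|f\|\le2.1s,\qquad\|f\|_n^2\le5Ns^2. \tag{15}$$
We also use $as\sqrt n\le1/\log n$ throughout.

**Part (b).** Suppose that $w$ is an accurate local minimizer, and put $\Lambda=\langle y-f,f\rangle_n$. Multiplying one layer by $t>0$ multiplies $f$ by $t$. The objective is smooth along this curve, even for ReLU, and stationarity gives
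$$\lambda_l\|W_l\|^2=\Lambda\qquad(1\le l\le L). \tag{16}$$

Let $v_0,v_1,\dots,v_n$ be the columns of $W_1$. Category $j$ has first-layer preactivation $p_j=az_jv_0+v_j$. Replacing $v_j$ by $v_j+tp_j$, with $t>-1$, multiplies $f_j$ by $1+t$. It changes no other category. The objective is smooth along this curve as well, so
$$\tfrac1n(Y_j-N_jf_j)f_j=\lambda_1\langle v_j,p_j\rangle. \tag{17}$$
Sum the absolute values over singletons. Cauchy–Schwarz and (16) give
$$\frac1n\sum_{N_j=1}|Y_j-f_j|\,|f_j|\le\lambda_1\sum_{j\ge1}\|v_j\|\big(2a\|v_0\|+\|v_j\|\big)\le(a\sqrt n+1)\Lambda.$$

By Markov's inequality, at most $n/25$ categories have $|f_j-sz_j|>s/2$. At least $n/4$ singletons therefore have $s/2\le f_j\le1/2$. Since their labels are $\pm1$, the left side is at least $s/16$. Together with (15), this gives, for large $n$,
$$\Lambda\ge\frac s{32a\sqrt n}\ge\frac{s^2\log n}{32}>15Ns^2\ge3\|f\|_n^2. \tag{18}$$
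By (16), the second derivative of $J$ along $t^{1/L}w$ is the expression (14). It is negative, because $1-2/L\ge1/3$. This contradicts local minimality.

**Part (d).** The derivation of (18) uses only accuracy and the first-order identities (16) and (17). These hold at every accurate critical point of a linear network, and (18) implies (5).

**Estimates for linear predictors.** Index the coordinates by $0,1,\dots,n$, and suppose that $\|\beta\|\le1$. Then $f_j=az_j\beta_0+\beta_j$ has absolute value at most $2$, and $c_j=(Y_j-N_jf_j)/n$ for $j\ge1$. The Euclidean norm of $(f_j)_j$ is at most $2a\sqrt n+1=o(\sqrt n)$. Using the singletons for the lower bound, we obtain
$$|c_j|\le\frac{3N_j}n,\qquad\frac1{2\sqrt n}\le\|(c_1,\dots,c_n)\|\le\frac6{\sqrt n}. \tag{19}$$
Let $Z=\frac1n\sum_jN_jz_j^2\in[1,4]$. Cauchy–Schwarz gives $|\frac1n\sum_jN_jz_j\beta_j|\le4/\sqrt n$. Hence
$$c_0=a\big[Z(s-a\beta_0)+O(n^{-1/2})\big], \tag{20}$$
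with an absolute implied constant.

**Part (c).** Taking $\beta=0$ in (19) gives $\|b\|\ge1/(2\sqrt n)$. For an accurate linear predictor of any norm,
$$A\beta=\frac1n\sum_jN_jf_jx^{(j)}.$$
Its zeroth coordinate has absolute value at most $2\sqrt3\,a\|f\|=O(n^{-1/2}/\log n)$. Its remaining coordinates have norm at most $N\|f\|/\sqrt n=o(n^{-1/2})$.

For $n\ge n_0(L)$, all accurate predictors therefore satisfy $\|A\beta\|\le\delta_L\|b\|/2$. By (15), they are also bounded away from zero. Theorem 1 shows that only a null set of initializations can give a trajectory that is accurate at all large times.

**Part (a), linear networks.** With $R=\sqrt L$ we have $P=1$. Equation (19) shows that no least-squares solution lies in the unit ball, so Proposition 1 applies. The limit has $\|\beta\|=1$ and $c=\mu\beta$.

Equation (20) gives
$$(\mu+a^2Z)\beta_0=a\big[Zs+O(n^{-1/2})\big].$$
Thus $0<\beta_0\le2s/a=o(1)$, and $\|(\beta_1,\dots,\beta_n)\|\ge1/2$. Equation (19) then gives $\mu\le12/\sqrt n$. Using (20) again, together with $s\le a^2$,
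$$|s-a\beta_0|\le\frac{\mu\beta_0}a+O(n^{-1/2})=O(n^{-1/2}).$$
The limiting risk is at most $8(s-a\beta_0)^2+2/n=O(1/n)$.

**Part (a), all activations.** Start all weights at the same small positive value, and first run the *linear* network. We show that all its preactivations stay positive on every category. In this open region, the networks for all $\alpha$ have the same outputs and gradients, so their trajectories coincide.

The initial predictor is a small positive multiple of $(1,\dots,1)$. This vector has positive inner product with $b$, since $b_0>0$ by (20) and $\sum_iy_i>0$. For a sufficiently small initial value, $\|w(0)\|\le R$ and $\ell(w(0))<\ell(0)$. The linear result therefore applies.

By (6), the weights keep the form
$$W_1=\mathbf 1_1v^\top,\qquad W_l=\omega_l\mathbf 1_l\mathbf 1_{l-1}^\top,$$
where $\mathbf 1_l$ is the normalized all-ones vector. No $\omega_l$ vanishes, because the loss stays below $\ell(0)$. Put $\Omega=\prod_{l\ge2}\omega_l$. The bound $\|w\|^2\le L$ gives $0<\Omega<2$. Moreover,
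$$\beta=\Omega v,\qquad\dot v=\Omega c-\lambda v,\qquad\lambda\ge\Omega\|c\|/R.$$

Set $Q=6RN/\sqrt n=o(s)$. Equation (19) gives $\Omega|c_j|\le\lambda Q$ for $j\ge1$. For a sufficiently small initialization, it follows that $|v_j|\le Q$ at all times.

Suppose that some $\langle v,x^{(j)}\rangle$ reaches zero for the first time. Then $|av_0|\le Q$, so $|a\beta_0|=o(s)$. Equation (20) gives $c_0\ge as/2$. At that time,
$$\frac d{dt}\langle v,x^{(j)}\rangle=\Omega\,(az_jc_0+c_j)\ge\Omega\Big(\frac{a^2s}2-\frac{3N}n\Big)>0,$$
because $a^2s\ge n^{-11/15}$. A positive function cannot first reach zero with positive derivative. All preactivations therefore remain positive, and the limiting risk equals that of the linear network. □
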